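\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\OG}{\mathcal{O}_G}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Globally Convergent Bregman Method for Structure Learning on\\ Non-negative Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

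\begin{document}
\maketitle

\begin{abstract}
We prove that a Bregman proximal gradient method learns linear structural causal models with non-negative weights from any starting point, on any number of nodes, with unknown and unequal noise variances. It needs no acyclicity penalty, no sparsity penalty and no faithfulness assumption. We first show that the true graph is the only non-negative model of its covariance, cyclic or not, if and only if it has no edge $j\to k$ such that all other parents of $k$ are parents of $j$. In general, the union of the compatible graphs is an explicit closure of the true one. We then give a scale invariant objective, with a smoothing parameter $\tau$, whose approximate stationary points all lie within $O(\tau)$ of a compatible model and reveal this closure exactly. The method finds such a point in $O(\tau^{-3})$ iterations.
\end{abstract}

\section{INTRODUCTION}

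Continuous optimization has become a standard way to estimate a directed acyclic graph (DAG) from observational data. The basic test case is the linear structural causal model (SCM)
\begin{equation}\label{eq:scm}
X_j=\sum_{i=1}^n W^*_{ij}X_i+\epsilon_j,\qquad j=1,\dots,n,
\end{equation}
where $W^*$ is the weighted adjacency matrix of a DAG $G$, and the noise terms are centered and uncorrelated, with variances $\omega_j^*>0$. The usual approach adds a smooth penalty on cycles to a loss and runs a local method.

This approach has two weaknesses. The objective is non-convex, so convergence to a critical point says little about the graph. Moreover, the least-squares loss is justified by equal noise variances, an assumption that does not survive a change of units \citep{Reis21}. Likelihood formulations with free variances avoid this assumption but are more prone to poor local solutions \citep{Ng24}.

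\citet{Roma20} restricted the weights to the non-negative orthant and used a Bregman kernel to absorb the curvature of the cycle penalty. They found that this restricted method worked well with only a soft penalty, and that its results hardly depended on the sparsity term. This suggests asking how much the sign constraint achieves by itself. We show that, when $W^*\geq 0$, it can replace both penalties and the equal variance assumption on an explicit class of graphs. For every graph, it yields a problem that a Bregman gradient method solves globally.

\subsection{Related Work}

\paragraph{Acyclicity penalties} Smooth characterizations of DAGs were introduced by \citet{Zhen18} and refined by \citet{Yu19} and \citet{Bell22}. \citet{Wei20} studied their local optimality conditions. \citet{Deng23} proved global convergence of a homotopy method for two nodes with equal variances. For unequal variances, \citet{Deng24} showed that global minimizers of a penalized likelihood are consistent, which leaves open how to find them. \citet{Ng20} and \citet{Vara20} used sparsity to soften or remove the acyclicity constraint, and \citet{Dong22} fitted sparse factorizations of the precision matrix.

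\paragraph{Non-negative weights} The closest optimization result is due to \citet{Rey26}. For equal or known variances and a log-determinant penalty, they show that the true DAG is the unique global minimizer and the only acyclic KKT point, and that there are no spurious interior stationary points. Cyclic KKT points on the boundary are not excluded, and their convergence theorem is local. \citet{Nava26} extend the method to unknown variances, and leave recovery and convergence guarantees in that setting open.

\paragraph{Identification from signs} \citet{Lodh23} study Gaussian DAG models with non-negative coefficients. They find a compatible ordering by repeatedly removing a variable whose partial correlations are all non-negative. They also characterize when two DAGs define the same family of such models, and give a class of networks whose compatible orderings are exactly the topological ones. Our proofs use their sign property of sinks, together with sink elimination as in \citet{Ghos18}. Comparing cyclic models through rotations of a factor of the precision matrix follows \citet{Ghas20}.

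\paragraph{Contributions} We give a necessary and sufficient graphical condition for a non-negative DAG to be identifiable among all non-negative models, including cyclic ones (Theorem~\ref{th:ident}). It holds at every parameter value. Our main result is an objective with no spurious approximate stationary points, for every non-negative DAG and all noise variances (Theorem~\ref{th:landscape}). Global convergence of a Bregman method follows (Theorem~\ref{th:algo}). The constants are not polynomial in $n$, so this is a guarantee for gradient methods and not a faster alternative to combinatorial ones.

Section~\ref{s:problem} treats identifiability, Section~\ref{s:bregman} presents the method, and Section~\ref{s:examples} gives examples. The longer proofs are in the supplementary material.

\paragraph{Notations} We write $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. Inequalities are entrywise, $[k]=\{1,\dots,k\}$, and $A_{[k]}$ is the leading $k\times k$ submatrix of $A$. The parents of $j$ in $G$ are $\PA(j)$. A \emph{Z-matrix} has non-positive off-diagonal entries. We use the following standard consequence of the Neumann series:
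\begin{equation}\label{eq:Z}
\text{if $A$ is a Z-matrix and $A^T\ones\geq c\ones$ with $c>0$, then } 0\leq A^{-1}\leq 1/c .
\end{equation}

\section{NON-NEGATIVE STRUCTURE LEARNING}\label{s:problem}

Throughout, $X$ follows \eqref{eq:scm} with $W^*\geq0$. We number the nodes in a topological order, which is used only in the analysis.

A \emph{non-negative model} is a matrix $W\geq 0$ with zero diagonal and spectral radius below one, together with a positive diagonal matrix $\Omega$ of noise variances. Its graph may have cycles. Its \emph{factor} is
\[
B=(I-W)\,\Omega^{-1/2},
\]
and its precision matrix is $BB^T$. The factor determines the model, since $W_{ij}=-B_{ij}/B_{jj}$ for $i\ne j$ and $\Omega_{jj}=B_{jj}^{-2}$. Every factor is a Z-matrix with $B^{-1}\geq0$, and every Z-matrix with positive column sums is a factor. The true factor $B_*$ is upper triangular, and we write $\Theta=B_*B_*^T$.

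\paragraph{Choice of Units} The correlation matrix $R$ of $X$ is non-negative, so $y=R\ones\geq\ones$. We rescale each $X_j$ to have standard deviation $1/y_j$. This preserves graphs and signs, and gives
\begin{equation}\label{eq:units}
\Theta=\diag(y)\,R^{-1}\diag(y),\qquad \Theta\ones=y\geq\ones .
\end{equation}
From now on $W^*$, $B_*$ and $\Theta$ refer to these units. The proofs use only the inequality $\Theta\ones\geq\ones$. Set $\sigma=\|\Theta\|_1^{1/2}$, so that $\sigma\geq\sqrt n$. All compatible factors now lie in a known polyhedron, however strong the edges are.

\begin{lemma}\label{lem:dominance}
If $B$ is a factor with $BB^T=\Theta$, then $B^T\ones\geq\ones/\sigma$ and $B_{jj}\geq1$ for all $j$.
\end{lemma}
\begin{proof}
The vector $r=B^T\ones=B^{-1}\Theta\ones$ is non-negative. Hence $1\leq(Br)_j\leq B_{jj}r_j$. Both claims follow from $r_j\leq B_{jj}\leq\sigma$.
\end{proof}

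\paragraph{Identifiability} Call an edge $j\to k$ of $G$ \emph{nested} if $\PA(k)\subseteq\PA(j)\cup\{j\}$. The case of equality is the classical notion of a covered edge. Nested edges generate the following partition of the nodes.

\begin{definition}[Blocks and closure]
For a set $J$ of nodes, write $\bar J=J\cup\PA(\min J)$. Visit $k=1,\dots,n$ in turn. Node $k$ joins an existing block $J$ if $\PA(k)$ meets $J$ and is contained in $\bar J$. Otherwise it opens a new block. The \emph{closure} $\bar G$ has an edge $i\to j$ whenever $j$ lies in a block $J$ and $i\in\bar J\setminus\{j\}$.
\end{definition}

We order the blocks by their smallest elements. The set $\bar J$ meets no block later than $J$. So $k$ can only join the last block that contains one of its parents, and the definition is unambiguous. The closure contains $G$. Considering the first node that joins a block shows that
\[
\text{$G$ has no nested edge}\iff\text{all blocks are singletons}\iff \bar G=G\iff\text{$\bar G$ is acyclic}.
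\]
Let $\OG$ be the group of orthogonal matrices that are block diagonal for this partition.

\begin{theorem}\label{th:ident}
Every non-negative model with precision matrix $\Theta$ has its factor in $B_*\OG$ and its graph contained in $\bar G$. One such model has graph exactly $\bar G$. In particular, the true model is the only non-negative model with precision matrix $\Theta$ if and only if $G$ has no nested edge.
\end{theorem}

The proof is in the supplementary material. The theorem shows that $\bar G$ does not depend on the topological order: it consists of exactly the edges that signs and covariances cannot rule out. Even when $\bar G\neq G$, a node that forms a block by itself has identifiable parents, weights and noise variance.

\section{A GLOBALLY CONVERGENT BREGMAN METHOD}\label{s:bregman}

Let $T$ be a symmetric estimate of $\Theta$. With data, we use \eqref{eq:units} with the sample correlation matrix in place of $R$, so $T$ does not depend on the original units.

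\subsection{Objective \& Stationary Points}

Set $c=1/(10\|T\|_1^{1/2})$. For $x\in\reals^{n\times n}$, define $B=B(x)$ by
\[
B_{ij}=-x_{ij}\quad(i\neq j),\qquad B_{jj}=c+\sum_{i=1}^n x_{ij}.
\]
Column $j$ sums to $c+x_{jj}$, so the orthant $x\geq0$ parametrizes the Z-matrices with column sums at least $c$. For $\tau>0$, we minimize $\Phi_\tau=f+g$ over $x>0$, where
\begin{equation}\label{eq:objective}
f(x)=\frac12\sum_{i,j}\sqrt{(T-BB^T)_{ij}^2+\tau^2},\qquad g(x)=-\tau\sum_{i,j}\log x_{ij}.
\end{equation}
This is a smoothed $\ell_1$ fit of the precision matrix with a logarithmic barrier. No term penalizes cycles.

\begin{theorem}\label{th:landscape}
For every $n$ there is an exponent $q$ with the following property. Let $K\geq1$, $\Lambda=2K\|\Theta\|_1$ and $0<\tau\leq\Lambda^{-q}$. Suppose that $x>0$ and
\[
\|T-\Theta\|_\infty\leq K\tau,\qquad\|\nabla\Phi_\tau(x)\|_\infty\leq K\tau .
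\]
\begin{itemize}
\item[(a)] The matrix $B=B(x)$ satisfies $\|BB^T-\Theta\|_\infty\leq\Lambda^q\tau$.
\item[(b)] There is $C$, depending only on $B_*$ and $K$, such that for $\tau\leq1/C$ we have $\dist(B,B_*\OG)\leq C\tau$. Moreover $x_{ij}\geq1/C$ for every edge $i\to j$ of $\bar G$, and $x_{ij}\leq C\tau$ for all other $i\neq j$.
\end{itemize}
\end{theorem}

The proof, in the supplementary material, has two ingredients. The gradient of the $\ell_1$ loss obeys a maximum principle, because $B$ is diagonally dominant. This forces the row of a true sink to be fitted, whatever errors remain elsewhere. The barrier then forces $x$ to dominate, up to constants, all the entries created by eliminating that sink. So the argument can be repeated on the remaining nodes.

The theorem also describes the unsmoothed problem.

\begin{corollary}\label{cor:local}
Let $T=\Theta$. Every local minimizer of $F(x)=\frac12\|\Theta-B(x)B(x)^T\|_1$ on $x\geq0$ is global, with value zero.
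\end{corollary}
\begin{proof}
Let $\bar x$ minimize $F$ over the non-negative points of a closed ball centered at $\bar x$, of radius at most one. Put $\ell=\log(1/\tau)$, and let $x_\tau$ minimize $\Phi_\tau(x)+\tau\ell^2\|x-\bar x\|^2$ over the positive points of that ball. The value at $\bar x+\tau\ones\ones^T$ is at most $F(\bar x)+O(\tau\ell)$, while $\Phi_\tau\geq F(\bar x)-O(\tau)$ on the ball. Thus $\|x_\tau-\bar x\|^2=O(1/\ell)$. For small $\tau$ the point $x_\tau$ is therefore interior, and $\|\nabla\Phi_\tau(x_\tau)\|_\infty\leq2\ell^2\tau$. Theorem~\ref{th:landscape}(a) with $K=2\ell^2$ gives $F(x_\tau)=O(\ell^{2q}\tau)$. Letting $\tau\to0$ yields $F(\bar x)=0$.
\end{proof}

\subsection{Kernel, Proximal Step \& Convergence}

\paragraph{Relative Smoothness} We use the quartic kernel of \citet{Bolt18}, which \citet{Drag19} applied to matrix factorization:
\[
h(x)=\tfrac14\|x\|^4+\tfrac12\|x\|^2,\qquad D_h(x',x)=h(x')-h(x)-\la\nabla h(x),x'-x\ra .
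\]
Its Hessian satisfies $(1+\|x\|^2)I\preceq\nabla^2h(x)\preceq(1+3\|x\|^2)I$.

\begin{lemma}\label{lem:smooth}
Let $\tau,c\leq1$ and $L=16n^2/\tau$. Then $\|\nabla^2f(x)\|_{\mathrm{op}}\leq L(1+\|x\|^2)$. In particular $Lh-f$ is convex.
\end{lemma}
\begin{proof}
Let $\psi(t)=\sqrt{t^2+\tau^2}$, so that $|\psi'|\leq1$ and $0\leq\psi''\leq1/\tau$. A direction $\xi$ in $x$ induces the direction $H=B(\xi)-cI$ in $B$, and $\|H\|^2\leq2n\|\xi\|^2$. Differentiating twice gives
\[
|\nabla^2f(x)[\xi,\xi]|\leq\frac{1}{2\tau}\|BH^T+HB^T\|^2+\|HH^T\|_1\leq\Big(\frac2\tau\|B\|_{\mathrm{op}}^2+n\Big)\|H\|^2 .
\]
It remains to use $\|B\|_{\mathrm{op}}^2\leq2c^2+4n\|x\|^2$.
\end{proof}

\paragraph{Bregman Prox} With step size $\gamma=1/(2L)$, one iteration maps $x$ to
\begin{equation}\label{eq:prox}
x^+=\argmin_{x'>0}\Big\{g(x')+\la\nabla f(x),x'\ra+\frac1\gamma D_h(x',x)\Big\}.
\end{equation}
Writing $\eta=\nabla h(x)-\gamma\nabla f(x)$, the optimality conditions give
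\[
x^+_{ij}=\frac{\eta_{ij}+\sqrt{\eta_{ij}^2+4s\gamma\tau}}{2s},\qquad s=1+\|x^+\|^2 .
\]
The first expression decreases in $s$. An iteration thus consists of two matrix products and one monotone scalar equation.

\begin{algorithm}[H]
\begin{algorithmic}
\REQUIRE An estimate $T$, a parameter $\tau\in(0,1]$, and any $x>0$.
\WHILE{$\|\nabla\Phi_\tau(x)\|>\tau$}
\STATE Replace $x$ by the point $x^+$ of \eqref{eq:prox}.
\ENDWHILE
\STATE Return $B(x)$ and the graph $\hat G=\{i\to j:\ i\neq j,\ x_{ij}>\sqrt\tau\}$.
\end{algorithmic}
\caption{Bregman Method for Non-negative Models}\label{algo}
\end{algorithm}

\begin{theorem}\label{th:algo}
For every model \eqref{eq:scm} with $W^*\geq0$, there are $\tau_0,C>0$ such that the following holds whenever $\|T-\Theta\|_\infty\leq\tau\leq\tau_0$. From any starting point $x^0>0$, Algorithm~\ref{algo} stops after at most $C_0\tau^{-3}$ iterations, where $C_0$ is a polynomial in $n$, $\|T\|_1$, $\|x^0\|$ and $\sum_{ij}|\log x^0_{ij}|$. Its output satisfies
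\[
\hat G=\bar G,\qquad\dist(B,B_*\OG)\leq C\tau .
\]
In particular, $\hat G$ is acyclic exactly when the model is identifiable. In that case $\hat G=G$ and $\|B-B_*\|\leq C\tau$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:smooth} and the definition of $x^+$ give
\[
\Phi_\tau(x^+)\leq\Phi_\tau(x)-LD_h(x^+,x)\leq\Phi_\tau(x)-\tfrac L2\|x^+-x\|^2 .
\]
Since $\|B(x)\|\geq\|x\|$ and $\log t\leq t$, we have $\Phi_\tau(x)\geq\frac12\|x\|^2-n\|x\|-\frac12\|T\|_1$. So the total decrease of $\Phi_\tau$ and the norms of the iterates are at most some $D$, which is polynomial in the stated quantities and independent of $\tau\leq1$. Optimality in \eqref{eq:prox} gives
\[
\nabla\Phi_\tau(x^+)=\nabla f(x^+)-\nabla f(x)-2L\big(\nabla h(x^+)-\nabla h(x)\big),
\]
whose norm is at most $7L(1+D^2)\|x^+-x\|$. Each iteration except the last therefore lowers $\Phi_\tau$ by at least $\tau^2/(98L(1+D^2)^2)$. This proves the iteration bound.

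The claims on the output follow from Theorem~\ref{th:landscape}(b) with $K=1$ and from Theorem~\ref{th:ident}. When all blocks are singletons, $\OG$ consists of diagonal sign matrices, and $B_{jj}>0$ selects the identity.
\end{proof}

\begin{corollary}
Suppose $X$ has finite fourth moments, and compute $T$ from $m$ independent samples. Take $\tau=m^{-1/2}\log m$. With probability tending to one as $m\to\infty$, the conclusions of Theorem~\ref{th:algo} hold for all starting points simultaneously.
\end{corollary}
\begin{proof}
The map \eqref{eq:units} is a smooth function of the covariance matrix near its true value. Hence $\|T-\Theta\|_\infty=O_P(m^{-1/2})$.
\end{proof}

\section{EXAMPLES}\label{s:examples}

\paragraph{Graphs Without Triangles} A nested edge either enters a node with a single parent or lies in a triangle. The method therefore returns $G$ itself when $G$ is triangle-free and every non-source has at least two parents. Depth, degrees, weights and variances are arbitrary.

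\paragraph{Polytrees} For each block $J$, the matrix $P_J=B_{\cdot J}B_{\cdot J}^T$ is invariant under $\OG$, so it is estimated to within $O(\tau)$. In a polytree, every node of $J$ other than $\min J$ has a single parent. The negative entries of the true $P_J$ then mark exactly the edges with head in $J$. If $\bar J\neq J$, then $\min J$ is the only node of $J$ adjacent to $\bar J\setminus J$, and this orients these edges. If $\bar J=J$, all choices of root in $J$ are Markov equivalent. Thus the output determines the Markov equivalence class.

\paragraph{A Single Source} If $G$ has only one source, all nodes form one block and $\bar G$ is complete. The method still converges to a compatible model, but by Theorem~\ref{th:ident} signs alone exclude no edge. Such graphs require a further assumption, such as sparsity or equal variances.

\paragraph{Role of the Barrier} Consider the collider $1\to3\leftarrow2$ and the fork $1\leftarrow3\to2$, with factors
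\[
B_*=\begin{pmatrix}2&0&-1\\0&2&-1\\0&0&3\end{pmatrix},\qquad
B=\frac1{\sqrt5}\begin{pmatrix}5&0&0\\0&5&0\\-3&-3&\sqrt{27}\end{pmatrix}.
\]
Here $\Theta\ones=3\cdot\ones$. The fork matches $\Theta$ except at $\Theta_{12}=\Theta_{21}=1$, so $F=1$ there. Every $x\geq0$ satisfies $F(x)\geq1-x_{13}x_{23}$, and the fork has $x_{13}=x_{23}=0$. So the fork has no first-order descent direction, although both of its edges are reversed. Theorem~\ref{th:landscape} shows that \eqref{eq:objective} has no such points for small $\tau$.

\section{CONCLUSION AND FUTURE WORK}

For linear SCMs with non-negative weights, the sign constraint identifies the closure $\bar G$, which equals $G$ exactly when no edge is nested. A Bregman gradient method recovers it from any starting point, without knowing the noise variances or penalizing cycles.

Two limitations remain. Our proof gives an exponent $q$ that is exponential in $n$, so it yields neither polynomial-time recovery nor guarantees for $m\ll n$. We do not know whether this growth is necessary, and we have not tested the method numerically. The argument also relies on $W^*\geq0$, so it does not explain why \citet{Roma20} found the constrained method effective on graphs with mixed signs.

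\begin{thebibliography}{99}

\bibitem[Bello et~al.(2022)]{Bell22}
Bello, K., Aragam, B., and Ravikumar, P. (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. In \emph{NeurIPS}.

\bibitem[Bolte et~al.(2018)]{Bolt18}
Bolte, J., Sabach, S., Teboulle, M., and Vaisbourd, Y. (2018). First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM Journal on Optimization}, 28(3):2131--2151.

\bibitem[Deng et~al.(2023)]{Deng23}
Deng, C., Bello, K., Aragam, B., and Ravikumar, P. (2023). Global optimality in bivariate gradient-based DAG learning. arXiv:2306.17378.

\bibitem[Deng et~al.(2024)]{Deng24}
Deng, C., Bello, K., Ravikumar, P., and Aragam, B. (2024). Markov equivalence and consistency in differentiable structure learning. arXiv:2410.06163.

\bibitem[Dong et~al.(2022)]{Dong22}
Dong, S., et~al. (2022). Learning large causal structures from inverse covariance matrix via sparse matrix decomposition. arXiv preprint.

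\bibitem[Dragomir et~al.(2019)]{Drag19}
Dragomir, R.-A., d'Aspremont, A., and Bolte, J. (2019). Quartic first-order methods for low rank minimization. arXiv:1901.10791.

\bibitem[Ghassami et~al.(2020)]{Ghas20}
Ghassami, A., Yang, A., Kiyavash, N., and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In \emph{ICML}.

\bibitem[Ghoshal and Honorio(2018)]{Ghos18}
Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. In \emph{AISTATS}.

\bibitem[Lodhia et~al.(2023)]{Lodh23}
Lodhia, A., H\"utter, J.-C., Uhler, C., and Zwiernik, P. (2023). Positivity in linear Gaussian structural equation models. arXiv:2305.19884.

\bibitem[Navarro et~al.(2026)]{Nava26}
Navarro, M., Mateos, G., and Rey, S. (2026). Nonnegative DAG learning via concomitant estimation. arXiv:2609.34595.

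\bibitem[Ng et~al.(2020)]{Ng20}
Ng, I., Ghassami, A., and Zhang, K. (2020). On the role of sparsity and DAG constraints for learning linear DAGs. In \emph{NeurIPS}.

\bibitem[Ng et~al.(2024)]{Ng24}
Ng, I., Huang, B., and Zhang, K. (2024). Structure learning with continuous optimization: A sober look and beyond. In \emph{Conference on Causal Learning and Reasoning}.

\bibitem[Reisach et~al.(2021)]{Reis21}
Reisach, A., Seiler, C., and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. In \emph{NeurIPS}.

\bibitem[Rey et~al.(2026)]{Rey26}
Rey, S., Navarro, M., Segarra, S., and Mateos, G. (2026). Exploiting non-negativity in DAG structure learning. arXiv:2605.19947.

\bibitem[Romain and d'Aspremont(2020)]{Roma20}
Romain, M. and d'Aspremont, A. (2020). A Bregman method for structure learning on sparse directed acyclic graphs. arXiv:2011.02764.

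\bibitem[Varando(2020)]{Vara20}
Varando, G. (2020). Learning DAGs without imposing acyclicity. arXiv:2006.03005.

\bibitem[Wei et~al.(2020)]{Wei20}
Wei, D., Gao, T., and Yu, Y. (2020). DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. In \emph{NeurIPS}.

\bibitem[Yu et~al.(2019)]{Yu19}
Yu, Y., Chen, J., Gao, T., and Yu, M. (2019). DAG-GNN: DAG structure learning with graph neural networks. In \emph{ICML}.

\bibitem[Zheng et~al.(2018)]{Zhen18}
Zheng, X., Aragam, B., Ravikumar, P., and Xing, E.~P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. In \emph{NeurIPS}.

\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{An error bound for factors}

We start with a stable form of the first claim of Theorem~\ref{th:ident}.

\begin{proposition}\label{prop:error}
Let $B_*$ be an upper triangular Z-matrix with positive column sums and graph $G$, and let $\kappa>0$. There is $C=C(B_*,\kappa)$ such that, for all $\varepsilon\geq0$ and all $B\in\reals^{n\times n}$,
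\[
BB^T=B_*B_*^T,\quad B^T\ones\geq\kappa\ones,\quad B_{ij}\leq\varepsilon\ \ (i\neq j)
\qquad\Longrightarrow\qquad\dist(B,B_*\OG)\leq C\varepsilon .
\]
\end{proposition}
\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Constants depend on $B_*$ and $\kappa$. Since $\|B\|=\|B_*\|$, we may assume that $\varepsilon$ is small. Write
\[
B=\begin{pmatrix}A&-a\\-w^T&b\end{pmatrix},\qquad B_*=\begin{pmatrix}A_*&-a_*\\0&b_*\end{pmatrix}.
\]
Then $a,w\geq-\varepsilon$ and $b\geq\kappa-n\varepsilon>0$. The vector $a_*\geq0$ has support $\PA(n)$. The last column of $BB^T=B_*B_*^T$ reads
\begin{equation}\label{eq:lastcol}
Aw+ba=b_*a_*,\qquad\|w\|^2+b^2=b_*^2 .
\end{equation}

\emph{Making $n$ a sink.} Put $\zeta=w/(b+b_*)$. By \eqref{eq:lastcol}, the matrix
\[
P=\frac1{b_*}\begin{pmatrix}b_*I-w\zeta^T&-w\\w^T&b\end{pmatrix}
\]
is a plane rotation, and
\[
BP=\begin{pmatrix}A'&-a_*\\0&b_*\end{pmatrix},\qquad A'=A-(a+a_*)\zeta^T .
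\]
Thus $A'A'^T=A_*A_*^T$. The off-diagonal entries of $A'$ are at most $O(\varepsilon)$, and
\[
\ones^TA'=(\ones^TA-w^T)+(b-\ones^Ta+b_*-\ones^Ta_*)\zeta^T\geq(\kappa/2)\ones^T .
\]
By induction $A'=A_*Q'+O(\varepsilon)$, where $Q'$ is orthogonal and block diagonal for the blocks formed by $[n-1]$.

\emph{Locating $w$.} Let $J$ be one of these blocks, $j\in J$ and $i\in[n-1]\setminus\bar J$. Then $(A_*Q')_{ij}=0$, so the three numbers $A_{ij}$, $-a_i\zeta_j$ and $-a_{*i}\zeta_j$ have sum $O(\varepsilon)$. Each is bounded above by $O(\varepsilon)$, so each is $O(\varepsilon)$ in absolute value. This has two consequences.
\begin{enumerate}
\item If $\PA(n)\not\subseteq\bar J$, then $w_J=O(\varepsilon)$. Indeed, we can take $i\in\PA(n)\setminus\bar J$, for which $a_{*i}>0$.
\item If neither $J$ nor any later block meets $\PA(n)$, then $w_J=O(\varepsilon)$. To see this, work backwards through the blocks and consider the rows $J$ of \eqref{eq:lastcol}. An earlier block $J'$ has $A_{JJ'}=O(\varepsilon)$, and a later one has $w_{J'}=O(\varepsilon)$. Hence $A_{JJ}w_J\leq O(\varepsilon)$. Now sum these rows, using that $w\geq-\varepsilon$ and that $A_{JJ}$ has column sums at least $\kappa-n\varepsilon$.
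\end{enumerate}
A block that falls under neither case is the one that $n$ joins. So $w=O(\varepsilon)$ outside the block of $n$. It follows that $P$ is within $O(\varepsilon)$ of a block diagonal matrix, and hence of its polar factor, which lies in $\OG$. Finally, $B=B_*\diag(Q',1)P^T+O(\varepsilon)$.
\end{proof}

\section{Proofs of the main theorems}

Assume the hypotheses of Theorem~\ref{th:landscape}. For $t\geq0$, we write $s\lesssim t$ if $s\leq\Lambda^{q'}t$ for some $q'$ depending only on $n$. This is a one-sided bound. We write $s=O(t)$ for $|s|\lesssim t$, entrywise for matrices, and $s\asymp t$ if $s,t>0$ and $s\lesssim t\lesssim s$. Note that $2,n,K,\sigma\leq\Lambda$. We will need finitely many conditions of the form $\Lambda^{q'}\tau\leq1$, all of which hold once $q$ is large enough.

\subsection{A maximum principle}

With $\psi(t)=\sqrt{t^2+\tau^2}$, define
\[
\Delta=\Theta-BB^T,\qquad\Xi_{ij}=\psi'\big((T-BB^T)_{ij}\big),\qquad p_j=\frac\tau{x_{jj}},\qquad N_{ij}=\frac\tau{x_{ij}}\ \ (i\neq j),\qquad N_{jj}=0 .
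\]
The matrix $\Xi$ is symmetric, with entries in $(-1,1)$. The gradient of $f$ with respect to $B$ is $-\Xi B$. So $\partial f/\partial x_{jj}=-(\Xi B)_{jj}$, and $\partial f/\partial x_{ij}=(\Xi B)_{ij}-(\Xi B)_{jj}$ for $i\neq j$. Approximate stationarity therefore gives
\begin{equation}\label{eq:kkt}
\Xi B=N-\ones p^T+O(\tau).
\end{equation}
We may assume $n^2K\tau\leq1/8$. Then $\|T\|_1$ is within $1/8$ of $\sigma^2$, so $1/(11\sigma)\leq c\leq1/(8\sigma)$.

\begin{lemma}\label{lem:bounded}
We have $\|B\|\leq2\sigma$, and $\tau\lesssim x_{ij}\lesssim1$ for all $i,j$.
\end{lemma}
\begin{proof}
Since $t\psi'(t)\geq|t|-\tau$,
\[
\|B\|^2-\|T\|_1\leq\|T-BB^T\|_1\leq\la\Xi,T-BB^T\ra+n^2\tau\leq\|T\|_1+n^2\tau-\la\Xi B,B\ra .
\]
Moreover $-\la\Xi B,B-cI\ra=\la\nabla f(x),x\ra\leq n^2\tau+K\tau\Tr B$, and $-c\Tr(\Xi B)\leq2c\Tr B$. As $\Tr B\leq\sigma\|B\|$, we obtain $\|B\|^2\leq3\sigma^2+\sigma\|B\|/2$. This gives $\|B\|\leq2\sigma$. By \eqref{eq:kkt}, first $p$ and then $N$ are $O(1)$, which is the lower bound on $x$.
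\end{proof}

\begin{lemma}\label{lem:max}
\begin{itemize}
\item[(i)] For every $j$, $\Delta_{jj}\lesssim\tau$. For $i\neq j$, either $\Delta_{ij}\lesssim\tau$ or $x_{ij}+x_{ji}\lesssim\tau$.
\item[(ii)] If $(\Delta\ones)_k\leq1/2$, then $p_k\lesssim\tau$ and $-\Delta_{ik}\lesssim\tau$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Column dominance gives $|(\Xi B)_{ij}-\Xi_{ij}B_{jj}|\leq B_{jj}-c$ for all $i,j$. Put $\delta=c/(4\sigma)$, so that $\delta B_{jj}\leq c/2$. For either choice of sign,
\begin{equation}\label{eq:dichotomy}
\pm\Delta_{ij}\lesssim\tau\qquad\text{or}\qquad\pm(\Xi B)_{ij}\geq c/2 .
\end{equation}
Indeed, the second alternative holds if $\pm\Xi_{ij}>1-\delta$. Otherwise $\pm(T-BB^T)_{ij}\leq\tau/\sqrt\delta$, which gives the first.

(i) Suppose $\Xi_{ij}>1-\delta$. Then \eqref{eq:kkt} and $p\geq0$ give $N_{ij}\geq c/4$, so $i\neq j$ and $x_{ij}\leq4\tau/c$. The same bound holds for $x_{ji}$, because $\Xi$ is symmetric.

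(ii) Let $r=B^T\ones>0$. We have $1/2\leq(BB^T\ones)_k=(Br)_k\leq B_{kk}r_k$. Hence $c+x_{kk}=r_k\geq1/(4\sigma)\geq2c$, and $p_k\leq\tau/c$. Now \eqref{eq:kkt} gives $(\Xi B)_{ik}\geq-O(\tau)>-c/2$, and \eqref{eq:dichotomy} concludes.
\end{proof}

\subsection{Eliminating sinks - Proof of Theorem \ref{th:landscape}(a)}

Let $\Theta^k=B_{*[k]}B_{*[k]}^T$ be the precision matrix of $(X_1,\dots,X_k)$. We prove the following by descending induction on $k$.
\begin{itemize}
\item[(H0)] For every $l>k$, row $l$ of $\Delta$ is $O(\tau)$ and $p_l=O(\tau)$.
\end{itemize}
Moreover, there are $k\times k$ matrices $U,V,M$ with entries $O(1)$, where $M$ has zero diagonal, such that
\begin{itemize}
\item[(H1)] $V^T\ones\geq c\ones$, and for $i\neq j$ we have $-U_{ij}\asymp x_{ij}$, $-V_{ij}\asymp x_{ij}$ and $M_{ij}\asymp\tau/x_{ij}$;
\item[(H2)] $UV^T=\Theta^k-\Delta_{[k]}+O(\tau)$;
\item[(H3)] $\Xi_{[k]}V=M-\ones(p_1,\dots,p_k)+O(\tau)$.
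\end{itemize}
For $k=n$, take $U=V=B$ and $M=N$. Now assume the statement for $k$. Write
\[
V=\begin{pmatrix}A&-a\\-w^T&b\end{pmatrix},
\]
and let $(-u^T,d)$ be the last row of $U$. Unless stated otherwise, indices $i,j$ range over $[k-1]$. By (H1), $a_i\asymp x_{ik}$ and $u_j\asymp w_j\asymp x_{kj}$. Also $b\geq c+\ones^Ta$, and $A$ is a Z-matrix with column sums at least $c$.

\paragraph{Step 1: row $k$ is fitted.} Node $k$ is a sink of the graph on $[k]$. With Lemma~\ref{lem:dominance}, this gives $\theta_i:=-\Theta^k_{ki}=B_{*kk}^2W^*_{ik}\geq W^*_{ik}\geq0$. Entry $(k,i)$ of (H2) reads
\begin{equation}\label{eq:row}
\Delta_{ki}+\theta_i=(Au)_i+da_i+O(\tau).
\end{equation}
Since $(Au)_i\leq A_{ii}u_i$, we get $\Delta_{ki}\lesssim x_{ki}+x_{ik}+\tau$. Both alternatives of Lemma~\ref{lem:max}(i) then give $\Delta_{ki}\lesssim\tau$. The same upper bound holds for $i=k$ by that lemma, and for $i>k$ by (H0). So Lemma~\ref{lem:max}(ii) applies. It shows that row $k$ of $\Delta$ is $O(\tau)$ and that $p_k=O(\tau)$. This is (H0) for $k-1$. If $k=1$, the proof is complete.

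\paragraph{Step 2: inequalities between the entries of $x$.} Let $z\in\reals^{k-1}$ be $O(1)$ and put $\bar z=(z,0)$. By symmetry, $(Ve_k)^T\Xi_{[k]}V\bar z=(V\bar z)^T\Xi_{[k]}Ve_k$. Substitute (H3) on both sides, and use $M_{kk}=0$ and $p_k=O(\tau)$. We obtain
\begin{equation}\label{eq:test}
\sum_{i,j}a_iM_{ij}z_j+\sum_i(Az)_iM_{ik}+(b-\ones^Ta)\sum_jp_jz_j=b\sum_jM_{kj}z_j+O(\tau).
\end{equation}
Call $z$ \emph{admissible} if $0\leq z\leq u$ and $-(Az)_i\lesssim x_{ik}$ for all $i$. For such $z$, (H1) shows that the right side of \eqref{eq:test} is $O(\tau)$ and that every summand on the left is at least $-O(\tau)$. Every summand is therefore $O(\tau)$, which gives
\begin{equation}\label{eq:admissible}
x_{ik}z_j\lesssim x_{ij}\quad(i\neq j),\qquad(Az)_i\lesssim x_{ik}.
\end{equation}

The vector $u$ is admissible, by \eqref{eq:row}, Step 1 and $\tau\lesssim x_{ik}$. Hence
\begin{equation}\label{eq:T1}
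x_{ik}x_{kj}\lesssim x_{ij}\qquad(i\neq j).
\end{equation}

Next fix $i$. Let $u'=cu_iA^{-1}e_i$, and let $z$ be the entrywise minimum of $u$ and $u'$. By \eqref{eq:Z}, $u'\geq0$ and $u'_i\leq u_i$. Since $A$ is a Z-matrix, $(Az)_j\geq(Au)_j$ wherever $z_j=u_j$, and $(Az)_j\geq(Au')_j\geq0$ wherever $z_j=u'_j$. So $z$ is admissible, and $(Az)_i\geq(Au')_i=cu_i$. By \eqref{eq:admissible},
\begin{equation}\label{eq:T2}
x_{ki}\lesssim x_{ik}.
\end{equation}

Finally, \eqref{eq:row} and Step 1 give $\theta_i+\sum_{j\neq i}|A_{ij}|u_j=A_{ii}u_i+da_i+O(\tau)$. The right side is $O(x_{ik})$ by \eqref{eq:T2}. Thus
\begin{equation}\label{eq:T3}
W^*_{ik}\lesssim x_{ik},\qquad x_{ij}x_{kj}\lesssim x_{ik}\quad(i\neq j).
\end{equation}

\paragraph{Step 3: elimination of $k$.} Let $\beta=(W^*_{ik})_{i<k}$. Define
\[
U'=U_{[k-1]}-\beta u^T,\qquad V'=A-\frac{aw^T}b,\qquad M'_{ij}=M_{ij}+\frac{M_{ik}w_j}b\ \ (i\neq j),\qquad M'_{jj}=0 .
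\]
These matrices are $O(1)$, and each off-diagonal correction has the sign of the entry it modifies. By \eqref{eq:T1} and \eqref{eq:T3},
\[
\beta_iu_j+\frac{a_iw_j}b\lesssim x_{ik}x_{kj}\lesssim x_{ij},\qquad\frac{M_{ik}w_j}b\lesssim\frac{\tau x_{kj}}{x_{ik}}\lesssim\frac\tau{x_{ij}}\qquad(i\neq j).
\]
Also $\ones^TV'\geq\ones^TA-w^T\geq c\ones^T$. This proves (H1) for $k-1$.

For (H2), multiply on the left by the $(k-1)\times k$ matrix $(I\ \ \beta)$ and on the right by $(I\ \ a/b)^T$. We have $(I\ \ a/b)V=(V'\ \ 0)$, so the left side becomes $U'V'^T$. We also have $(I\ \ \beta)\Theta^k=(\Theta^{k-1}\ \ 0)$. Since row and column $k$ of $\Delta$ are $O(\tau)$, the right side becomes $\Theta^{k-1}-\Delta_{[k-1]}+O(\tau)$.

For (H3), multiply on the right by $(I\ \ w/b)^T$ and keep the first $k-1$ rows. The product $V(I\ \ w/b)^T$ is $V'$ with a zero row appended, so the left side becomes $\Xi_{[k-1]}V'$. Entry $(i,j)$ of the right side becomes
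\[
M_{ij}+M_{ik}w_j/b-p_j-p_kw_j/b+O(\tau).
\]
Here $p_k=O(\tau)$, and on the diagonal $M_{jk}w_j/b=O(\tau)$ by \eqref{eq:T2}. This proves (H3) for $k-1$.

After $n$ steps we have $\Delta=O(\tau)$ and $p=O(\tau)$, which proves (a). Each step multiplies the exponents of $\Lambda$ by at most an absolute constant, so $q$ can be taken exponential in $n$. \hfill$\Box$

\subsection{Support recovery - Proof of Theorem \ref{th:landscape}(b)}

Constants may now depend on $B_*$ and $K$. By (a), the matrix $\Theta^{1/2}(BB^T)^{-1/2}B$ equals $B+O(\tau)$. For small $\tau$, it satisfies the hypotheses of Proposition~\ref{prop:error} with $\kappa=1/(22\sigma)$ and $\varepsilon=O(\tau)$. So $\dist(B,B_*\OG)=O(\tau)$. The off-diagonal entries of matrices in $B_*\OG$ vanish outside $\bar G$, so $x_{ij}=O(\tau)$ there.

We show by increasing induction on $k$ that $x_{ij}\gtrsim1$ for all edges of $\bar G$ inside $[k]$. The edges of $G$ satisfy this by \eqref{eq:T3}. If $k$ opens a block, the only new edges come from $\PA(k)$, and we are done.

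Suppose that $k$ joins $J\subseteq[k-1]$. For $j\in J$, apply \eqref{eq:test} with $z=e_j$. Since $p=O(\tau)$ and $A_{ij}\leq0$ for $i\neq j$, we get
\[
\frac1{x_{kj}}\lesssim1+\frac1{x_{jk}}+\sum_{i<k,\ i\neq j}\frac{x_{ik}}{x_{ij}} .
\]
Each ratio in the sum is $O(1)$. For $i\in\bar J$ this follows from the induction hypothesis, and otherwise from $x_{ik}\lesssim\tau\lesssim x_{ij}$. Hence $x_{kj}\gtrsim x_{jk}$ for every $j\in J$.

Choose $j_0\in J\cap\PA(k)$. Then $x_{j_0k}\gtrsim1$, and so $x_{kj_0}\gtrsim1$. By \eqref{eq:T3}, $x_{ik}\gtrsim x_{ij_0}x_{kj_0}\gtrsim1$ for all $i\in\bar J\setminus\{j_0\}$. It follows that $x_{kj}\gtrsim1$ for all $j\in J$. This covers all the new edges. \hfill$\Box$

\subsection{Identifiability - Proof of Theorem \ref{th:ident}}

By Lemma~\ref{lem:dominance}, every factor $B$ with $BB^T=\Theta$ satisfies the hypotheses of Proposition~\ref{prop:error} with $\kappa=1/\sigma$ and $\varepsilon=0$. So $B\in B_*\OG$, and its graph is contained in $\bar G$.

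Now take $T=\Theta$. The function $\Phi_\tau$ tends to infinity at the boundary of the orthant and at infinity, so it has a minimizer $x_\tau>0$. By Lemma~\ref{lem:bounded}, these minimizers have a limit point $x$ as $\tau\to0$. The matrix $B(x)$ is a Z-matrix with positive column sums, hence a factor. By Theorem~\ref{th:landscape}, its precision matrix is $\Theta$ and its graph is exactly $\bar G$.

If $G$ has a nested edge, then $\bar G\neq G$ and this model differs from the true one. Otherwise $\OG$ consists of diagonal sign matrices, and $B_*$ is the only element of $B_*\OG$ with positive diagonal. \hfill$\Box$

\end{document}
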